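\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\HH}{\mathsf{H}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\RR}{\mathsf{R}}
\newcommand{\CC}{\mathsf{C}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\VV}{\mathcal{V}}

\begin{document}

\title{A Short Achievability Proof for Private Nonlinear Computation
from Replicated Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In private computation (PC), a user retrieves one of $\mu$ symbolwise
functions of $f$ messages from $n$ noncolluding replicated databases, and no
database learns which one. Obead, Lin, Rosnes, and Kliewer found a rate that
is achievable for arbitrary functions in the limit of large messages. Their
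proof relies on the recursive index assignment of Sun and Jafar. We give a
short, self-contained proof of their theorem, with the same rate and the same
message length. Message segments are indexed by $\mathbb{Z}_n^\mu$, and each
database is sent one uniformly distributed index. Privacy is then immediate,
each compressed piece of the desired function is the difference of two sums,
and the rate follows from a single count. Together with the standard converse,
this recovers the PC capacity when the candidates are the $f$ independent
uniform messages and one further function.
\end{abstract}

\section{Introduction}

Private information retrieval (PIR), which goes back to Chor \emph{et al.}\
\cite{CGKS}, lets a user fetch a message from several databases while hiding
its index from each of them. Sun and Jafar \cite{SJ17} determined the best
download rate for noncolluding replicated databases. Simple optimal codes for
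this setting are now known. In the code of Tian, Sun, and Chen \cite{TSC} (see
also \cite{SRR,BEP}), a message consists of $n-1$ pieces and a dummy zero, and
each of the $n$ databases returns a sum with one term per message. Blackburn,
Etzion, and Paterson \cite{BEP} run many copies of such a code from a single
query, which turns its average download into a worst-case download. Messages
of unequal lengths are treated in \cite{VBU}.

In private computation (PC), the user wants a function of the messages, so the
objects to be retrieved are dependent. Linear functions were studied in
\cite{SJ19,MM}, and a converse for arbitrary dependence was given in
\cite{CWJ}. For arbitrary functions, Obead, Lin, Rosnes, and Kliewer
\cite[Thm.~2]{OLRK} proved an achievable rate that meets this converse when the
candidates are the messages and one more function. Their scheme compresses the
values of all functions on one segment jointly. To do so privately, it uses the
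index assignment of \cite{SJ19}, which is generated recursively along a tree of
queries. Later work treats coded storage \cite{OLRKcoded} and monomials
\cite{YLR,DOLR}, but we know of no other proof of \cite[Thm.~2]{OLRK}.

In this work, we prove that theorem in full without the recursive index
assignment. We take the dummy zero and the decoding by subtraction from
\cite{TSC,BEP}, the use of one query for many copies from \cite{BEP}, and the
combination of separate and joint compression from \cite{OLRK}. What we add is
a rule for distributing the pieces among the copies. Segments and copies are
both indexed by $\mathbb{Z}_n^\mu$, and each segment passes its pieces to the
\emph{neighboring} copies. As a result, all single-term sums of a database come
from one segment, namely the one named in its query.

\section{Preliminaries}

\subsection{Notation}

Let $[m]\triangleq\{1,\ldots,m\}$ and
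$X^{[m]}\triangleq(X^{(1)},\ldots,X^{(m)})$, with $X^{[0]}$ empty. A subscript
$[m]$ is used in the same way. Vectors are boldfaced, $\sim$ means equality in
distribution, and the entropy $\HH(\cdot)$ is measured in $q$-ary units.

Put $\VV\triangleq\mathbb{Z}_n^\mu$, and let $\bm e_k$ be its $k$-th unit
vector. For $\bm t\in\VV$, we write $\bm t[k\gets c]$ for the result of
replacing the $k$-th coordinate of $\bm t$ by $c$. Two points of $\VV$ are
\emph{$k$-neighbors} if they differ in coordinate $k$ and nowhere else. For
each $k$, a point has exactly $n-1$ such neighbors.

\subsection{Problem Statement}

We use the model of \cite{OLRK}. Each of $n$ databases stores messages
$\bm W^{(1)},\ldots,\bm W^{(f)}$, which are independent and uniform on
$\FF_q^{\beta\LL}$. There are $\mu$ candidate functions
$\phi^{(k)}\colon\FF_q^f\to\FF_q$, not all constant. Applying $\phi^{(k)}$ at
each of the $\beta\LL$ positions gives a vector $\bm X^{(k)}$. The tuples of
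function values at the different positions are independent copies of a tuple
$X^{[\mu]}$. We write $\HH_k\triangleq\HH(X^{(k)})$ and number the functions so
that
\[
  \HH_1\ge\HH_2\ge\cdots\ge\HH_\mu\triangleq\HH_{\min}.
\]

To obtain $\bm X^{(v)}$, the user sends a query $Q_j^{(v)}$ to database $j$.
The tuple $Q^{(v)}_{[n]}$ is independent of the messages. The answer
$A_j^{(v)}$ is a string over $\FF_q$ determined by $Q_j^{(v)}$ and the
messages, and its length is determined by the query. For all $v,v'\in[\mu]$ and
$j\in[n]$, we require
\begin{align*}
 &\text{[Privacy]}\\
 &\qquad(Q_j^{(v)},A_j^{(v)},\bm X^{[\mu]})
   \sim(Q_j^{(v')},A_j^{(v')},\bm X^{[\mu]}),\\
 &\text{[Recovery]}\\
 &\qquad\HH\bigl(\bm X^{(v)}\bigm|A^{(v)}_{[n]},Q^{(v)}_{[n]}\bigr)=o(\LL).
\end{align*}
Throughout, $\LL\to\infty$ with all other parameters fixed.

\begin{definition}[PC rate and capacity]
Let $\DD$ be the expected total length of the $n$ answers. A rate $\RR$ is
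\emph{achievable} if, for some $\beta$, there are protocols indexed by $\LL$
that meet both requirements and satisfy $\beta\LL\HH_{\min}/\DD\to\RR$. The
\emph{capacity} $\CC_{\mathrm{PC}}$ is the supremum of the achievable rates.
\end{definition}

\subsection{Source Coding}

We need Shannon's source coding theorem in the following form.

\begin{lemma}\label{lem:code}
Let $Z$ take finitely many values, and let $\ell\ge\LL\HH(Z)+\LL^{2/3}$ be an
integer. Then $\LL$ independent copies of $Z$ can be encoded into $\FF_q^\ell$
and decoded with error probability $O(\LL^{-1/3})$.
\end{lemma}

\begin{IEEEproof}
At most $q^\ell$ sequences have probability at least $q^{-\ell}$. Give them
distinct codewords, and encode the rest arbitrarily. The quantity
$-\log_qP(Z_1,\ldots,Z_\LL)$ has mean $\LL\HH(Z)$ and variance $O(\LL)$. By
Chebyshev's inequality, it exceeds $\ell$ with probability $O(\LL^{-1/3})$.
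\end{IEEEproof}

\section{The Converse Bound and a Simple Achievable Scheme}

The main result is Theorem~\ref{thm:main}, which is proved in
Section~\ref{sec:scheme}. We first recall the converse, which is needed only
for Corollary~\ref{cor:cap}.

\subsection{Converse Bound}

The following bound and its proof are due to Chen, Wang, and Jafar
\cite[Thm.~1]{CWJ}, building on \cite{SJ17}; see also \cite[Thm.~1]{OLRK}.

\begin{theorem}\label{thm:conv}
For $n\ge1$ noncolluding replicated databases and $\mu\ge1$ candidate
functions,
\[
 \CC_{\mathrm{PC}}\le
 \frac{\HH_{\min}}{\sum_{k=1}^{\mu}n^{1-k}\,\HH(X^{(k)}\mid X^{[k-1]})}.
\]
\end{theorem}

\begin{IEEEproof}
Let $h_k\triangleq\HH(A^{(k)}_{[n]}\mid Q^{(k)}_{[n]},\bm X^{[k-1]})$, so that
$\DD\ge h_1$. By recovery and the independence of queries and messages,
\[
 h_k=\beta\LL\,\HH(X^{(k)}\mid X^{[k-1]})+g_k-o(\LL),
\]
where $g_k\triangleq\HH(A^{(k)}_{[n]}\mid Q^{(k)}_{[n]},\bm X^{[k]})\ge0$. Given
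$Q_j^{(k)}$, the other queries are independent of $(A_j^{(k)},\bm X^{[k]})$.
This fact and privacy give, for $k<\mu$ and $j\in[n]$,
\begin{align*}
 g_k&\ge\HH(A_j^{(k)}\mid Q_j^{(k)},\bm X^{[k]})\\
    &=\HH(A_j^{(k+1)}\mid Q_j^{(k+1)},\bm X^{[k]}).
\end{align*}
Summing over $j$ yields $ng_k\ge h_{k+1}$. Iterating from $k=1$ proves the
bound.
\end{IEEEproof}

\subsection{Achievability}

\begin{theorem}[{Obead \emph{et al.}\ \cite[Thm.~2]{OLRK}}]\label{thm:main}
For $n\ge1$ noncolluding replicated databases and $\mu\ge1$ arbitrary candidate
functions, the rate
\begin{equation}\label{eq:rate}
 \RR=\frac{\HH_{\min}}
 {\displaystyle\sum_{k=1}^{\mu-1}\frac{\HH_k}{n^{k-1}}
 +\frac{1}{n^{\mu-1}}\Bigl[\HH(X^{[\mu]})-\sum_{k=1}^{\mu-1}\HH_k\Bigr]}
\end{equation}
is achievable as $\LL\to\infty$, with $\beta=n^\mu$.
\end{theorem}

The capacity results of \cite{OLRK} follow by substitution. Write
$\CC_{\mathrm{PIR}}\triangleq\bigl(\sum_{k=1}^fn^{1-k}\bigr)^{-1}$.

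\begin{corollary}\label{cor:cap}
Suppose that the candidates include the $f$ messages, listed first. Then
\[
 \frac{\HH_{\min}}{\CC_{\mathrm{PIR}}^{-1}+\delta}
 \le\CC_{\mathrm{PC}}\le\HH_{\min}\CC_{\mathrm{PIR}},
\]
where $\delta\triangleq\sum_{k=f+1}^{\mu-1}(n^{1-k}-n^{1-\mu})\HH_k$. For
$\mu=f+1$, the two bounds coincide. For $n\ge2$ and any $\mu\ge f$, the lower
bound is at least $1-n^{-f}$ times the upper bound.
\end{corollary}

\begin{IEEEproof}
A message symbol has the largest possible entropy, so listing the messages
first respects the ordering. We have $\HH_k=1$ for $k\le f$ and
$\HH(X^{[k]})=\min\{k,f\}$ for all $k$. Insert these values into
Theorems~\ref{thm:conv} and~\ref{thm:main}. If $\mu=f+1$, then $\delta=0$. The
last claim follows from
$\CC_{\mathrm{PIR}}^{-1}+\delta\le\sum_{k\ge1}n^{1-k}
=\CC_{\mathrm{PIR}}^{-1}/(1-n^{-f})$.
\end{IEEEproof}

\begin{remark}
In the scheme below, a query consists of only $\mu$ elements of
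$\mathbb{Z}_n$. All databases use the same answer function, and all answers
have the same fixed length.
\end{remark}

\subsection{Achievable Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

For $n=1$, the denominator of \eqref{eq:rate} is $\HH(X^{[\mu]})$, and the
database simply sends $\bm X^{[\mu]}$ encoded by Lemma~\ref{lem:code}. Assume
from now on that $n\ge2$.

Divide the $n^\mu\LL$ positions into segments of length $\LL$, indexed by
$\VV$. Let $\bm X^{(k)}_{\bm s}$ be the part of $\bm X^{(k)}$ in segment
$\bm s$. Put
\[
 \ell_0\triangleq\bigl\lceil\LL\HH(X^{[\mu]})+\LL^{2/3}\bigr\rceil,\qquad
 \ell_k\triangleq\Bigl\lceil\frac{\LL\HH_k+\LL^{2/3}}{n-1}\Bigr\rceil
\]
for $k\in[\mu]$, so that $\ell_1\ge\cdots\ge\ell_\mu$. Using fixed codes from
Lemma~\ref{lem:code}, encode each tuple $\bm X^{[\mu]}_{\bm s}$ into a
\emph{joint codeword} of length $\ell_0$, and each $\bm X^{(k)}_{\bm s}$ into a
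codeword of length $(n-1)\ell_k$.

Cut the codeword of $\bm X^{(k)}_{\bm s}$ into $n-1$ \emph{pieces}
$\bm Y^{(k)}_{\bm s\to\bm t}$ of length $\ell_k$, one for each $k$-neighbor
$\bm t$ of $\bm s$. Pad all pieces with trailing zeros to length $\ell_1$, and
set $\bm Y^{(k)}_{\bm t\to\bm t}\triangleq\bm0$. For $\bm a,\bm t\in\VV$, define
\begin{equation}\label{eq:sum}
 \bm S(\bm a,\bm t)\triangleq
 \sum_{k=1}^{\mu}\bm Y^{(k)}_{\bm t[k\gets a_k]\to\bm t}.
\end{equation}
The $k$-th term depends on $\bm a$ only through $a_k$, and it is zero when
$a_k=t_k$.

The user draws $\bm U$ uniformly from $\VV$, independently of the messages, and
sends
\[
 Q_j^{(v)}\triangleq\bm U+j\bm e_v,\qquad j\in[n].
\]
A database that receives the query $\bm a$ returns, in a fixed order,
\begin{itemize}
\item the joint codeword of segment $\bm a$, and
\item for each $\bm t$ that differs from $\bm a$ in at least two coordinates,
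the first $\ell_k$ symbols of $\bm S(\bm a,\bm t)$, where $k$ is the first
coordinate in which they differ.
\end{itemize}
The omitted symbols of such a sum are zero, since its first $k-1$ terms vanish
and $\ell_k\ge\cdots\ge\ell_\mu$.

\subsubsection{Recovery and Privacy}

For every $v$, the query $Q_j^{(v)}$ is uniform on $\VV$ and independent of the
messages. The answer is a function of the query and the messages, and this
function does not depend on $v$. This proves privacy.

For recovery, assume that all $(\mu+1)n^\mu$ codewords decode correctly, which
happens with probability $1-o(1)$. Then the answer to $\bm a$ determines
$\bm S(\bm a,\bm t)$ for \emph{every} $\bm t$. Indeed, the only sums not sent
are $\bm S(\bm a,\bm a)=\bm0$ and, for a $k$-neighbor $\bm t$ of $\bm a$,
\begin{equation}\label{eq:single}
 \bm S(\bm a,\bm t)=\bm Y^{(k)}_{\bm a\to\bm t}.
\end{equation}
The user computes the latter by decoding the joint codeword of segment $\bm a$
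and re-encoding $\bm X^{(k)}_{\bm a}$.

Now consider any piece $\bm Y^{(v)}_{\bm s\to\bm t}$ of the desired function.
The $n$ queries agree outside coordinate $v$ and take every value in that
coordinate. Let $\bm a$ and $\bm b$ be the queries with $a_v=s_v$ and
$b_v=t_v$. Then
\begin{equation}\label{eq:decode}
 \bm S(\bm a,\bm t)-\bm S(\bm b,\bm t)=\bm Y^{(v)}_{\bm s\to\bm t},
\end{equation}
because the terms with $k\ne v$ cancel, while $\bm t[v\gets a_v]=\bm s$ and
$\bm t[v\gets b_v]=\bm t$. The user thus obtains all pieces of the desired
function and decodes all its segments. The error probability is $o(1)$, so
Fano's inequality gives the recovery condition.

\subsubsection{Achievable Rate}

Fix a query $\bm a$. Exactly $(n-1)(n^{\mu-k}-1)$ points $\bm t$ differ from
$\bm a$ first in coordinate $k$ and also in some later coordinate. Hence
\begin{align*}
 \DD&=n\Bigl[\ell_0+\sum_{k=1}^{\mu-1}(n^{\mu-k}-1)(n-1)\ell_k\Bigr]\\
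 &=n\LL\Bigl[\HH(X^{[\mu]})+\sum_{k=1}^{\mu-1}(n^{\mu-k}-1)\HH_k\Bigr]+o(\LL).
\end{align*}
Thus $\DD/(n^\mu\LL)$ tends to the denominator of \eqref{eq:rate}, which proves
Theorem~\ref{thm:main}.\hfill\IEEEQED

\section{Discussion of the Proof of Theorem~\ref{thm:main}}

The denominator of \eqref{eq:rate} can be rewritten as
\[
 \sum_{k=1}^{\mu}\frac{\HH_k}{n^{k-1}}
 -\frac1{n^{\mu-1}}\Bigl[\sum_{k=1}^{\mu}\HH_k-\HH(X^{[\mu]})\Bigr].
\]
The first term is the cost of PIR with messages of unequal lengths \cite{VBU}.
The difficulty of the theorem lies in the saving given by the second term. The
simple PIR codes do not provide it as they stand. If each copy of such a code
runs on its own segment, then the single-term sums of a database come from
different segments. They are therefore independent, and compressing them
jointly gains nothing.

The scheme of \cite{OLRK} places the single-term sums in one segment by
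applying the same secret permutation to the segments of all functions. A
database can then see which indices are repeated across functions, and this
pattern must not reveal $v$. The construction of \cite{SJ19} ensures this. It
grows a tree of depth $\mu$, alternates two subroutines to fill in the indices
at each vertex, and shows that the resulting patterns agree up to relabeling.
The download is then counted in \cite{OLRK} round by round, which leads to a
double binomial sum.

Here, \eqref{eq:sum} replaces the tree, the subroutines, and the permutation.
Since \eqref{eq:sum} does not involve $v$, there are no patterns to compare.
The required alignment is the identity \eqref{eq:single}, and no rounds are
needed for decoding or counting.

For $n=2$, the segment used by a term of \eqref{eq:sum} is determined by the
query and by the set of other functions in that sum. This is the two-database
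indexing rule of \cite{SJ19} in closed form; a similar indexing by subsets
appears in \cite{MKMTU}. For $n>2$, the construction of \cite{SJ19} repeats the
two-database rule along its tree, whereas we cut each codeword into $n-1$
pieces.

\section{Special Case: Two Messages and Their Product}

Take $n=f=2$ and the three candidates $W^{(1)}$, $W^{(2)}$, and
$W^{(1)}W^{(2)}$. Each separately encoded segment is now a single piece. Denote
the three pieces of segment $\bm s$ by $x_{\bm s}$, $y_{\bm s}$, and
$z_{\bm s}$. Table~\ref{tab:ex} lists the sums \eqref{eq:sum} for $v=1$ and the
queries $000$ and $100$. In each row, the two sums differ by one desired piece,
as in \eqref{eq:decode}.

\begin{table}[t]
\centering
\caption{The sums for $n=2$, $\mu=3$, and $v=1$. Bracketed entries are computed
from the joint codewords.}
\label{tab:ex}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{cccc}
\toprule
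$\bm t$ & $\bm S(000,\bm t)$ & $\bm S(100,\bm t)$ & Piece\\
\midrule
$000$ & $0$ & $[x_{100}]$ & $x_{100}$\\
$100$ & $[x_{000}]$ & $0$ & $x_{000}$\\
$010$ & $[y_{000}]$ & $x_{110}+y_{000}$ & $x_{110}$\\
$001$ & $[z_{000}]$ & $x_{101}+z_{000}$ & $x_{101}$\\
$110$ & $x_{010}+y_{100}$ & $[y_{100}]$ & $x_{010}$\\
$101$ & $x_{001}+z_{100}$ & $[z_{100}]$ & $x_{001}$\\
$011$ & $y_{001}+z_{010}$ & $x_{111}+y_{001}+z_{010}$ & $x_{111}$\\
$111$ & $x_{011}+y_{101}+z_{110}$ & $y_{101}+z_{110}$ & $x_{011}$\\
\bottomrule
\end{tabular}
\end{table}

Up to $o(\LL)$ terms, each database sends a joint codeword of length $2\LL$ and
four sums of length $\LL$. The rate therefore tends to
$8\HH_{\min}/12=\frac23\HH_{\min}$, which is the capacity by
Corollary~\ref{cor:cap}.

\section{Conclusion}

We proved the achievability theorem of Obead \emph{et al.}\ for noncolluding
replicated databases and large messages, using only source coding, Fano's
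inequality, and the sums \eqref{eq:sum}. The proof covers every number of
databases and every family of candidate functions in their model. The rate is
the same as theirs, so the gap to Theorem~\ref{thm:conv} for general functions
is unchanged.

\end{document}
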